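\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A note on planar randomly switched systems\\ with few states and many blow up areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a planar linear system whose matrix is selected by a finite Markov chain, and we multiply all the jump rates by a parameter $\beta$. We show that five states and three Hurwitz matrices, with a Hurwitz convex hull, are enough for the process to alternate between almost sure stability and almost sure blow up as many times as we wish when $\beta$ grows. The matrices and the rates depend on the required number of alternations. With 22 states, it is enough to adjust the rates: this works for every pair of Hurwitz matrices such that one of them has non-real eigenvalues and some convex combination has a positive eigenvalue. Finally we deduce that the almost sure stability of planar five-state systems has no finite criterion written with algebraic operations, $\exp$, $\log$ and $\arctan$.
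\end{abstract}

\section{Introduction}

Randomly switched linear systems are among the simplest Piecewise Deterministic Markov Processes. Let $E$ be a finite set, $Q$ an irreducible generator on $E$ and $(A(i))_{i\in E}$ a family of real $2\times2$ matrices. For $\beta>0$, let $(I_t)$ be the Markov chain with generator $\beta Q$ and let $(X_t)$ solve
\begin{equation}\label{eq:ode}
\dot X_t=A(I_t)X_t,\qquad X_0=x_0\in\dR^2\setminus\{0\}.
\end{equation}
We write $X_t=\Phi_tx_0$ and we define the Lyapunov exponent
\[
\chi(\beta)=\lim_{t\to+\infty}\frac1t\log\|\Phi_t\|\quad\text{a.s.}
\]
In all our examples the matrices have no common real eigenvector, so that $\frac1t\log\|X_t\|\to\chi(\beta)$ almost surely for every $x_0\neq0$ (see Section 2). A \emph{blow up area} is a connected component of $\{\beta>0:\chi(\beta)>0\}$.

Such areas may exist even though every matrix is Hurwitz, that is, has its eigenvalues in the open left half-plane. Bena\"im, Le Borgne, Malrieu and Zitt \cite{blmz} obtained a blow up for large $\beta$ when the averaged matrix has a positive eigenvalue. Lawley, Mattingly and Reed \cite{lmr} gave a planar system which is stable for small and for large $\beta$, but not for all $\beta$. By placing $k$ rescaled copies of it on a block diagonal, they obtained $k$ blow up areas in dimension $2k$. Block diagonal matrices are used for the same purpose in the recent work \cite{chx} on reaction networks.

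Lagasquie \cite{lag} asked for a planar system with this alternating behaviour. He considered two spirals for which periodic switching has several blow up areas. With a two-state chain, his computations show only one. He then replaced each exponential time by a Gamma time made of $n$ phases, proved convergence to the periodic system on bounded time intervals as $n\to\infty$, and observed a second area numerically for $n=50$, that is, with $100$ states.

In these constructions, more areas are paid for with a larger dimension or a larger chain. Our aim is to show that neither has to grow.

\begin{thm}\label{th:five}
Let $\Lambda\subset(0,+\infty)$ be compact and let $\varepsilon>0$. There exist $a>0$ and a system \eqref{eq:ode} with five states and three distinct matrices, without common real eigenvector, such that:
\begin{itemize}
\item[(i)] the largest eigenvalue of each matrix is $-a$, and every convex combination of the matrices is Hurwitz;
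\item[(ii)] for all $\beta\in\Lambda$,
\[
\Big|\frac{\chi(\beta)}a+e^{-\sqrt3\pi\beta}\cos(\pi\beta)\Big|\leq\varepsilon .
\]
\end{itemize}
In particular, for every $k$, some five-state system satisfying (i) has at least $k$ blow up areas.
\end{thm}

For the last assertion, take $\Lambda=[1,2k]$ and $\varepsilon<e^{-2\sqrt3\pi k}$. Then $\chi$ is positive at $1,3,\dots,2k-1$ and negative at $2,4,\dots,2k$. By (i) and \cite[Theorems 2.3 and 2.4]{lmr}, the system is also stable for small and for large $\beta$.

Our second result keeps two matrices and hidden phases, as in \cite[Section 5]{lag}. Here the matrices are given in advance.

\begin{thm}\label{th:two}
Let $A_0$ and $A_1$ be real $2\times2$ Hurwitz matrices. Assume that $A_0$ has non-real eigenvalues and that some convex combination of $A_0$ and $A_1$ has a positive eigenvalue. For every compact set $\Lambda\subset(0,+\infty)\setminus\dN$, there exists a system \eqref{eq:ode} with 22 states, each carrying $A_0$ or $A_1$, such that
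\[
\chi(\beta)\sin(\pi\beta)>0\qquad\text{for all }\beta\in\Lambda.
\]
In particular, for every $k$, the rates can be chosen so that there are at least $k$ blow up areas.
\end{thm}

The stability of two planar Hurwitz matrices under all deterministic controls is decided by an explicit criterion involving only algebraic operations, $\exp$, $\log$ and $\arctan$ \cite{bbm}. Nothing of this kind exists for random switching with five states.

\begin{cor}\label{co:tame}
Let $\mathcal S$ be the set of all $(Q,A(1),\dots,A(5))$, with $Q$ irreducible and $A(i)$ Hurwitz, such that $\chi(1)<0$. Then $\mathcal S$ is not definable in any o-minimal expansion of the real field. In particular, it is not a finite Boolean combination of inequalities between expressions built from the entries by algebraic operations, $\exp$, $\log$ and $\arctan$.
\end{cor}

Unlike \cite{lag}, we do not imitate a periodic control. The oscillation comes from a pair of complex eigenvalues of a cycle of three or four states. It is normally hidden by much larger terms. We arrange for these terms to be, in the limit, a polynomial of degree two in $\beta$, and we cancel this polynomial.

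In Section 2 we estimate $\chi$ when one state is left very slowly. We use this estimate to prove Theorem \ref{th:five} in Section 3 and Theorem \ref{th:two} in Section 4. Section 5 contains the proof of Corollary \ref{co:tame} and some remarks.

\section{Study of the process with a slow state}

We first recall two classical facts. Let $M$ be a random invertible $2\times2$ matrix such that $\log\|M\|$ and $\log\|M^{-1}\|$ are integrable. For independent copies $M_1,M_2,\dots$ of $M$, set
\[
\lambda(M)=\lim_{n\to\infty}\frac1n\dE\log\|M_n\cdots M_1\|.
\]
This is also the almost sure limit of $\frac1n\log\|M_n\cdots M_1\|$. If no line is almost surely invariant under $M$, then by Furstenberg and Kifer \cite{fk}:
\begin{itemize}
\item[(F1)] for every $x\ne0$, $\frac1n\log\|M_n\cdots M_1x\|\to\lambda(M)$ almost surely;
\item[(F2)] if $M^{(n)}\to M$ in law and the variables $\log^+\|(M^{(n)})^{\pm1}\|$ are uniformly integrable, then $\lambda(M^{(n)})\to\lambda(M)$.
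\end{itemize}

Cut the path of $(I_t)$ at its successive entrances into a fixed state. The resulting cycles are independent and identically distributed. If $M$ is the flow of \eqref{eq:ode} over one cycle, the law of large numbers gives
\begin{equation}\label{eq:cycle}
\chi(\beta)=\frac{\lambda(M)}{\dE[\text{length of a cycle}]}.
\end{equation}
A line which is almost surely invariant under $M$ is invariant under every $A(i)$. Indeed, by continuity it is preserved along every possible cycle for all nonnegative holding times, and all these times but one can be taken equal to $0$. So (F1) and (F2) apply as soon as the matrices have no common real eigenvector.

The Lyapunov exponent of a product in which a matrix of rank one recurs is given by an explicit formula, see for instance \cite{lr}. A long stay in one state acts almost like such a matrix, as in the slow switching expansions of \cite{mss} for Metzler matrices. We need a version with an error bound and without any sign condition.

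\begin{lem}\label{le:reset}
Let $G$ be a random invertible $2\times2$ matrix with $\log\|G^{\pm1}\|$ integrable and
\[
V:=\dE\log^2\frac{\|G\|}{|G_{11}|}<+\infty .
\]
Let $\tau$ be an independent exponential variable of mean $D$, and let $P(t)=\diag(1,e^{-t})$. Then, for a universal constant $c_0$,
\[
\big|\lambda(GP(\tau))-\dE\log|G_{11}|\big|\leq c_0\frac{1+V}{D}.
\]
\end{lem}

\begin{proof}
Let $M_n=G_nP(\tau_n)$ be independent copies of $GP(\tau)$.

For the upper bound, we write $P(\tau_n)=P(\tau_n/2)^2$ and group each $G_n$ with its two neighbours. Since $\|P(t)\|\leq 1$, this gives
\[
\lambda(GP(\tau))\leq\dE\log\|P(\tau_2/2)G_1P(\tau_1/2)\|
\leq\dE\log|G_{11}|+\dE\log(1+Ye^{-\sigma}),
\]
where $Y=3\|G\|/|G_{11}|\geq1$ and $\sigma=\min(\tau_1,\tau_2)/2$. The variable $\sigma$ is independent of $G$ and its density is at most $4/D$. From $\log(1+e^x)=x^++\log(1+e^{-|x|})$ we get
\[
\int_0^\infty\log(1+Ye^{-t})\,dt\leq\frac12\log^2Y+\frac{\pi^2}6,
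\]
and the upper bound follows.

For the lower bound, let $(u_n,v_n)$ be the coordinates of $M_n\cdots M_1e_1$, with $(u_0,v_0)=(1,0)$. If $u_{n-1}\neq0$, then
\[
u_n=(G_n)_{11}u_{n-1}\,(1+y_ne^{-\tau_n}),\qquad y_n=\frac{(G_n)_{12}v_{n-1}}{(G_n)_{11}u_{n-1}},
\]
and $y_n$ is independent of $\tau_n$. By induction, $u_n\ne0$ almost surely. For every real $y$,
\[
\dE\log^-|1+ye^{-\tau}|\leq\frac cD,\qquad\text{where } c=\int_\dR\log^-|1-e^x|\,dx<+\infty.
\]
Hence $\dE\log\|M_n\cdots M_1\|\geq\dE\log|u_n|\geq n(\dE\log|G_{11}|-c/D)$.
\end{proof}

We now describe our chains. A \emph{time with $m$ phases} is the absorption time of a Markov chain with $m$ transient states, started from a law on these states and visiting each of them with positive probability. An \emph{excursion} is a pair $(C,T)$ made of a matrix and of such a time. We associate with it
\[
\ell(\beta)=\dE\log\big|(e^{TC/\beta})_{11}\big|,\qquad
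V(\beta)=\dE\log^2\frac{\|e^{TC/\beta}\|}{|(e^{TC/\beta})_{11}|}.
\]

Both functions are bounded on compact subsets of $(0,+\infty)$. Indeed, for $\beta$ in such a set, the density of $T/\beta$ is at most $ce^{-t/c}$ for some $c>0$. The function $f(t)=(e^{tC})_{11}$ is an exponential multiplied by $\cos\omega t+\kappa\sin\omega t$, by $\cosh\omega t+\kappa\sinh\omega t$ or by $1+\kappa t$. In each case $\int_n^{n+1}\log^2|f|=O(1+n^2)$, while $\log\|e^{tC}\|=O(t)$.

Take a matrix $H=\diag(h,h-g)$ with $g>0$, finitely many excursions $(C_j,T_j)$, weights $w_j>0$ of sum $W$, and $D>0$. The associated \emph{star system} has a central state $o$, which carries $H$, and one state for each phase of each $T_j$, which carries $C_j$. Under $Q$, the chain stays at $o$ for an exponential time of mean $D$. It then picks $j$ with probability $w_j/W$, runs the chain defining $T_j$, and returns to $o$ at absorption. This chain is irreducible.

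\begin{prop}\label{pr:star}
Let $Z=WD+\sum_jw_j\dE T_j$. The exponent of the star system satisfies
\[
\Big|Z\chi(\beta)-WhD-\beta\sum_jw_j\ell_j(\beta)\Big|\leq\frac{c_0\beta^2}{gD}\sum_jw_j\big(1+V_j(\beta)\big).
\]
\end{prop}

\begin{proof}
Under $\beta Q$, a cycle from $o$ has mean length $Z/(W\beta)$. Its flow is $e^{h\theta}GP(g\theta)$, where $\theta$ is exponential of mean $D/\beta$ and $G=e^{T_jC_j/\beta}$ with probability $w_j/W$. The scalar factor adds $hD/\beta$ to $\lambda$. We apply Lemma \ref{le:reset} with mean $gD/\beta$, and then \eqref{eq:cycle}.
\end{proof}

\section{Many blow up areas with five states}

For $K<1$, let
\[
H=\begin{pmatrix}0&0\\0&-1\end{pmatrix}
\quad\text{and}\quad
N(K)=\begin{pmatrix}K-1&1-K\\K&-K\end{pmatrix}.
\]
The eigenvalues of $N(K)$ are $0$ and $-1$. Therefore $e^{tN(K)}=\Id+(1-e^{-t})N(K)$ and
\begin{equation}\label{eq:entry}
(e^{tN(K)})_{11}=K+(1-K)e^{-t}.
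\end{equation}
We define two excursions depending on an integer $n$. In the next two lemmas, $n\to\infty$ and the estimates are uniform for $\beta$ in compact subsets of $(0,+\infty)$.

The first excursion produces the oscillation. Let $C_1=n^2N(e^{-n^2})$ and $w_1=1/n$. The chain defining $T_1$ starts at $1$, follows the cycle $1\to2\to3\to1$ at rate $1$, and is absorbed from $3$ at rate $1/n$. We set
\[
F(\beta)=e^{-3\beta/2}\cos\big(\sqrt3\beta/2\big).
\]

\begin{lem}\label{le:clock}
We have $\displaystyle w_1\ell_1(\beta)=-n-\frac13+\frac\beta6+\frac2{9\beta}\big(1-F(\beta)\big)+O(1/n)$.
\end{lem}

\begin{proof}
For $x,y\in(0,1]$, the number $x+(1-x)y$ lies between $\max(x,y)$ and $2\max(x,y)$. So \eqref{eq:entry} gives
\[
0\leq\log(e^{tC_1})_{11}+n^2\min(t,1)\leq\log2 \qquad (t\geq 0),
\]
and consequently
\[
\ell_1(\beta)=-n^2+\frac{n^2}\beta\,\dE(\beta-T_1)^++O(1).
\]
Let $p(s)$ be the probability that the cycle without absorption is in state $3$ at time $s$. The density of $T_1$ at $s$ lies between $e^{-s/n}p(s)/n$ and $p(s)/n$. Hence
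\[
w_1\ell_1(\beta)=-n+\frac1\beta\int_0^\beta(\beta-s)p(s)\,ds+O(1/n).
\]
Now $p(s)$ is the probability that a Poisson variable of mean $s$ equals $2$ modulo $3$. With $\zeta=e^{2i\pi/3}$ and $\rho=1-\zeta$, this means that $p(s)=\frac13+\frac23\Re(\zeta e^{-\rho s})$. As $\rho^2=-3\zeta$ and $\Re\rho=3/2$, we obtain
\[
\int_0^\beta(\beta-s)p(s)\,ds=\frac{\beta^2}6+\frac23\Re\Big(\zeta\,\frac{\rho\beta-1+e^{-\rho\beta}}{\rho^2}\Big)
=\frac{\beta^2}6-\frac\beta3+\frac29\big(1-F(\beta)\big).\qedhere
\]
\end{proof}

The second excursion removes the first three terms of Lemma \ref{le:clock}. Let $T_2$ be exponential of mean $1$, and
\[
w_2=\frac{2n^2}{3\pi^2},\qquad\eta=\frac{n+1/3}{w_2},\qquad C_2=n^2N(-e^\eta).
\]

\begin{lem}\label{le:cancel}
We have $\displaystyle w_2\ell_2(\beta)=n+\frac13-\frac\beta6+o(1)$.
\end{lem}

\begin{proof}
Let $x_n=\log(1+e^{-\eta})$. By \eqref{eq:entry}, $\log|(e^{tC_2})_{11}|=\eta+\log|1-e^{x_n-n^2t}|$. Thus
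\[
\ell_2(\beta)=\eta+\frac\beta{n^2}\int_{-x_n}^\infty e^{-\beta(y+x_n)/n^2}\log|1-e^{-y}|\,dy.
\]
We have $\eta\to0$, so $x_n\to\log2$. By dominated convergence the integral tends, locally uniformly in $\beta$, to
\[
\int_{-\log2}^\infty\log|1-e^{-y}|\,dy=\int_0^1\frac{\log u}{1+u}\,du-\frac{\pi^2}6=-\frac{\pi^2}4 .
\]
It remains to multiply by $w_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:five}]
The star system built from $H$ and these two excursions has $1+3+1=5$ states. Let $\chi_0$ be its exponent, and let $\Lambda'=\frac{2\pi}{\sqrt3}\Lambda$. By Lemmas \ref{le:clock} and \ref{le:cancel},
\[
\beta\big(w_1\ell_1(\beta)+w_2\ell_2(\beta)\big)\longrightarrow\frac29\big(1-F(\beta)\big)\quad\text{uniformly on }\Lambda'.
\]
We fix $n$ large, and then $D$ large. Proposition \ref{pr:star} with $h=0$ and $g=1$ gives
\[
\Big|Z\chi_0(\beta)-\frac29\big(1-F(\beta)\big)\Big|\leq\frac29\varepsilon\qquad(\beta\in\Lambda').
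\]
Set $a=2/(9Z)$, which does not depend on $\beta$, and subtract $a\,\Id$ from the three matrices. The exponent becomes $\chi=\chi_0-a$, and $|\chi/a+F|\leq\varepsilon$ on $\Lambda'$. Replacing $Q$ by $\frac{2\pi}{\sqrt3}Q$ gives (ii).

The largest eigenvalue of each of $H$, $C_1$, $C_2$ is $0$. Since $N$ is affine in $K$, any convex combination of these matrices can be written $xH+yN(K)$ with $x,y\geq0$, $x+y>0$ and $K<1$. Its trace is $-x-y<0$ and its determinant is $xy(1-K)\geq0$. So its eigenvalues have nonpositive real parts, and it becomes Hurwitz after subtraction of $a\,\Id$. This proves (i). Finally, the eigenlines of $H$ are the two axes, and $C_1$ preserves neither.
\end{proof}

\begin{rem}
The time $T_1$ consists of a geometric number of laps, and its variance divided by its squared mean tends to $1$, as for an exponential law. So lowering the variance of the waiting times, which is the strategy of \cite{lag}, is not necessary in order to create blow up areas.
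\end{rem}

\section{Many blow up areas with two given matrices}

We can no longer choose the matrices, but fast switching lets us use every
\[
A_s=(1-s)A_0+sA_1,\qquad s\in(0,1).
\]
We first build a star system with 11 states from these matrices, and we then split each state in two. The oscillation now comes from the following integral.

\begin{lem}\label{le:J}
For every $\beta>0$,
\[
J(\beta):=\int_0^\infty e^{-t}(\cos t+\sin t)\log\Big|\frac{\sinh(t/\beta)}{\sin(t/\beta)}\Big|\,dt
=\frac\pi2\,\frac{\sin\pi\beta}{\cosh\pi\beta-\cos\pi\beta}.
\]
\end{lem}

The Taylor series of $\log(\sinh t/\sin t)$ contains only the powers $t^{4m+2}$, and each of them has integral zero against $e^{-t}(\cos t+\sin t)$. This is the cancellation behind Stieltjes' classical example of an indeterminate moment problem, and it explains our choice of weight.

\begin{proof}
We use the expansions
\begin{equation}\label{eq:series}
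\log(2\sinh t)=t-\sum_{n\geq1}\frac{e^{-2nt}}n,\qquad\log|2\sin t|=-\sum_{n\geq1}\frac{\cos2nt}n .
\end{equation}
The first series converges in $L^1(0,\infty)$ and the second in $L^2$ of a period, so both can be integrated term by term against a decreasing exponential. With $z=(1+i)\beta$, we get
\begin{align*}
J(\beta)&=\Re\Big(z\int_0^\infty e^{-zt}\log\Big|\frac{\sinh t}{\sin t}\Big|\,dt\Big)
=\Re\Big(\frac1z+\sum_{n\geq1}\frac1n\Big(\frac{z^2}{z^2+4n^2}-\frac z{z+2n}\Big)\Big)\\
&=\frac1{2\beta}+\sum_{n\geq1}\frac1n\Big(\frac{\beta^4}{\beta^4+4n^4}-\frac{\beta(\beta+n)}{\beta^2+2n\beta+2n^2}\Big)
=\frac1{2\beta}+\sum_{n\geq1}\frac{\beta(\beta^2-2n^2)}{\beta^4+4n^4}.
\end{align*}
The last expression is the real part of
\[
\frac1z+\sum_{n\geq1}\frac{2z}{z^2-4n^2}=\frac\pi2\cot\frac{\pi z}2 .
\]
We conclude with $\Re\cot(x+iy)=\sin2x/(\cosh2y-\cos2x)$.
\end{proof}

The weight in $J$ changes sign. The next lemma recovers $J$ from true probability laws.

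\begin{lem}\label{le:times}
Let $\Lambda\subset(0,+\infty)$ be compact and $\varepsilon>0$. There exist times $S_1,S_2,S_3$ with $4$, $4$ and $1$ phases, weights $w_1,w_2,w_3>0$, numbers $\varphi_1,\varphi_2,\varphi_3\in(0,\pi/2)$ and $\gamma\in\dR$ such that the functions
\[
k_1(t)=\log\frac{\sinh(t+\varphi_1)}{\sinh\varphi_1},\qquad
k_j(t)=\log\Big|\frac{\sin(t+\varphi_j)}{\sin\varphi_j}\Big|\quad(j=2,3)
\]
satisfy
\[
\Big|\sum_{j=1}^3w_j\,\dE k_j(S_j/\beta)-J(\beta)-\frac\gamma\beta\Big|\leq\varepsilon\qquad(\beta\in\Lambda).
\]
\end{lem}

\begin{proof}
All the limits below are uniform on $\Lambda$.

\emph{Step 1: two cycles of length four.} Let $\delta\in(0,1)$, $q=1-\delta$ and
\[
f_\pm(t)=e^{-\delta t}\pm e^{-t}(\cos qt+\sin qt).
\]
With $E_r(x)=\sum_{l\geq0}x^{4l+r}/(4l+r)!$, we have
\[
f_+(t)=2e^{-t}(E_0+E_1)(qt),\qquad f_-(t)=2e^{-t}(E_2+E_3)(qt).
\]
Consider four successive phases, each left at rate $1$. After the last one, the chain goes back to the first with probability $q^4$ and is absorbed otherwise. If it starts in phase $4-r$, its absorption time has density $(1-q^4)q^{-r}e^{-t}E_r(qt)$. Choosing the starting phase at random, we obtain times $S_1$ and $S_2$ with four phases and densities $f_+/w_1$ and $f_-/w_2$, where $w_1=\int f_+$ and $w_2=\int f_-$.

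By \eqref{eq:series}, as $\delta\to0$,
\begin{align*}
\int_0^\infty e^{-\delta t}\log\big(2\sinh(t/\beta)\big)dt&=\frac1{\delta^2\beta}-\sum_{n\geq1}\frac{\beta}{n(2n+\delta\beta)}=\frac1{\delta^2\beta}-\frac{\pi^2\beta}{12}+o(1),\\
\int_0^\infty e^{-\delta t}\log\big|2\sin(t/\beta)\big|\,dt&=-\sum_{n\geq1}\frac{\delta\beta^2}{n(4n^2+\delta^2\beta^2)}=o(1).
\end{align*}
Moreover $|\cos qt+\sin qt-\cos t-\sin t|\leq2\delta t$. We can therefore fix $\delta$ so that, with $\gamma=\delta^{-2}$, the sum
\[
w_1\dE\log\big(2\sinh(S_1/\beta)\big)+w_2\dE\log\big|2\sin(S_2/\beta)\big|
\]
is within $\varepsilon/3$ of $J(\beta)+\gamma/\beta-\pi^2\beta/12$.

\emph{Step 2: a small translation.} The densities of $S_1/\beta$ and $S_2/\beta$ are at most $ce^{-t/c}$. Translations are continuous in $L^1(0,\infty)$, which contains $\log(1-e^{-2t})$, and in $L^1$ of a period, which contains $\log|2\sin t|$. So, for $\varphi_1=\varphi_2>0$ small enough, replacing $S_j/\beta$ by $S_j/\beta+\varphi_j$ changes the above sum by at most $\varepsilon/3$. With $y=w_1\log(2\sinh\varphi_1)+w_2\log(2\sin\varphi_2)$, we get
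\begin{equation}\label{eq:step2}
\Big|\sum_{j=1}^2w_j\dE k_j(S_j/\beta)-J(\beta)-\frac\gamma\beta+y+\frac{\pi^2\beta}{12}\Big|\leq\frac{2\varepsilon}3 .
\end{equation}

\emph{Step 3: cancellation of the affine term.} Let $S_3$ be exponential of mean $m$, and let $x=\beta/m$. By \eqref{eq:series}, as $m\to\infty$ and uniformly in $\varphi_3$,
\[
\dE k_3(S_3/\beta)+\log(2\sin\varphi_3)=-\sum_{n\geq1}\frac1n\Re\frac{xe^{2in\varphi_3}}{x-2in}=xL(\varphi_3)+O(x^2),
\]
where
\[
L(\varphi)=\sum_{n\geq1}\frac{\sin2n\varphi}{2n^2}=-\int_0^\varphi\log(2\sin t)\,dt.
\]
We have $L(\pi/6)>0$, because $2\sin t<1$ on $(0,\pi/6)$. Take $w_3=\pi^2m/(12L(\pi/6))$ and, for $m$ large, define $\varphi_3\in(0,\pi/2)$ by $2\sin\varphi_3=e^{-y/w_3}$. Then $\varphi_3\to\pi/6$ and
\[
w_3\,\dE k_3(S_3/\beta)\longrightarrow y+\frac{\pi^2\beta}{12}.
\]
Together with \eqref{eq:step2}, this proves the lemma for $m$ large.
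\end{proof}

We now find the functions $k_j$ on the segment $[A_0,A_1]$, close to a point where the eigenvalues become real.

\begin{lem}\label{le:segment}
Let $A_0,A_1$ be as in Theorem \ref{th:two}, and let $k_1,k_2,k_3$ be as in Lemma \ref{le:times}. There exist matrices $H,C_1,\dots,C_4$ in $\{A_s:0<s<1\}$ and a basis of $\dR^2$ in which:
\begin{itemize}
\item[(i)] $H=\diag(h,h-g)$ with $h<0<g$;
\item[(ii)] for $j=1,2,3$, $\log|(e^{tC_j})_{11}|=\mu_jt+k_j(\omega_jt)$ for some $\mu_j\in\dR$ and $\omega_j>0$, and $C_2$ has non-real eigenvalues;
\item[(iii)] for some $\alpha>0$, the functions $\log|(e^{tC_4})_{11}|-\alpha t$ and $\log\|e^{tC_4}\|-\alpha t$ are bounded on $[0,+\infty)$.
\end{itemize}
\end{lem}

\begin{proof}
Write $A_s=\mu(s)\Id+B_s$ with $\operatorname{tr}B_s=0$, so that $\mu<0$ on $[0,1]$. Set $\langle B,B'\rangle=\frac12\operatorname{tr}(BB')$ and $\Delta(s)=\langle B_s,B_s\rangle$. Then $B_s^2=\Delta(s)\Id$, and the eigenvalues of $A_s$ are $\mu(s)\pm\sqrt{\Delta(s)}$.

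Let $s_*\in(0,1)$ be such that $C_4:=A_{s_*}$ has an eigenvalue $\alpha>0$. The polynomial $\Delta$ has degree at most two and $\Delta(0)<0<\Delta(s_*)$. So it has exactly one zero $s_0$ in $(0,s_*)$, and $\Delta'(s_0)>0$. Let $\sigma$ be the smooth local inverse of $\Delta$ with $\sigma(0)=s_0$.

For small $\nu>0$, let $r=\sigma(\nu^2)\in(s_0,s_*)$ and $H=A_r$. Its eigenvalues $\mu(r)\pm\nu$ are negative. So (i) holds in a basis where $B_r=\diag(\nu,-\nu)$. In this basis,
\[
(B_s)_{11}=\frac{\langle B_r,B_s\rangle}\nu=\frac{\nu^2+\Delta(s)-(s-r)^2\langle B_1-B_0,B_1-B_0\rangle}{2\nu}.
\]
Take $s=\sigma(\pm\omega^2)$ with $\omega=\theta\nu$, where $\theta$ lies in a compact interval of $(0,+\infty)$. Then $s-r=O(\nu^2)$ and, uniformly in $\theta$,
\[
\kappa_\pm(\theta):=\frac{(B_s)_{11}}\omega=\frac12\Big(\frac1\theta\pm\theta\Big)+O(\nu^2).
\]
According to the sign, $(e^{tB_s})_{11}$ equals
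\[
\cosh\omega t+\kappa_+(\theta)\sinh\omega t\qquad\text{or}\qquad\cos\omega t+\kappa_-(\theta)\sin\omega t .
\]
The function $\frac12(1/\theta+\theta)$ takes values on both sides of $\coth\varphi_1>1$, and $\frac12(1/\theta-\theta)$ takes all real values. By the intermediate value theorem, for $\nu$ small enough there are $\theta_1,\theta_2,\theta_3$ such that
\[
\kappa_+(\theta_1)=\coth\varphi_1,\qquad\kappa_-(\theta_2)=\cot\varphi_2,\qquad\kappa_-(\theta_3)=\cot\varphi_3 .
\]
The three corresponding matrices $A_s$ satisfy (ii).

Finally, let $\omega_*=\sqrt{\Delta(s_*)}$ and $\kappa_*=(B_{s_*})_{11}/\omega_*$. The matrix $B=B_r/\nu+B_{s_*}/\omega_*$ is a positive multiple of some $B_s$ with $s\in(r,s_*)$. Hence $2+2\kappa_*=\langle B,B\rangle>0$. With $K=(1+\kappa_*)/2>0$,
\[
e^{-\alpha t}(e^{tC_4})_{11}=K+(1-K)e^{-2\omega_*t}
\]
stays between $K$ and $1$. Since $C_4$ is diagonalisable with largest eigenvalue $\alpha$, (iii) follows.
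\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
By Lemma \ref{le:J}, $J(\beta)$ has the sign of $\sin\pi\beta$. Fix $\varepsilon>0$ with $3\varepsilon<\min_\Lambda|J|$, and apply Lemmas \ref{le:times} and \ref{le:segment}.

\emph{A star system with 11 states.} For $j=1,2,3$, let $T_j=S_j/\omega_j$. The excursions $(C_j,T_j)$ satisfy $\ell_j(\beta)=\mu_j\dE T_j/\beta+\dE k_j(S_j/\beta)$. So, for some constant $\gamma'$,
\[
\Big|\sum_{j=1}^3w_j\ell_j(\beta)-J(\beta)-\frac{\gamma'}\beta\Big|\leq\varepsilon\qquad(\beta\in\Lambda).
\]
Let $T_4$ be exponential of mean $R$. By Lemma \ref{le:segment}(iii), $\ell_4(\beta)-\alpha R/\beta$ and $V_4(\beta)$ are bounded uniformly in $R$ and $\beta$. We fix $w_4>0$ so small that $w_4|\ell_4(\beta)-\alpha R/\beta|\leq\varepsilon$ for all $R$ and $\beta$. As $h<0<\alpha$, for every large $D$ there is $R>0$ such that
\[
WhD+\gamma'+w_4\alpha R=0 .
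\]
Let $\bar\chi$ be the exponent of the resulting star system, which has $1+4+4+1+1=11$ states. The error in Proposition \ref{pr:star} is $O(1/D)$, uniformly in $R$ and in $\beta\in\Lambda$. For $D$ large we thus have $|Z\bar\chi(\beta)/\beta-J(\beta)|\leq3\varepsilon$ on $\Lambda$, and so
\begin{equation}\label{eq:sign}
\bar\chi(\beta)\sin(\pi\beta)>0\qquad(\beta\in\Lambda).
\end{equation}

\emph{Splitting the states.} Let $\bar E$ and $\bar Q$ be the state space and the generator of this system, and let $A_{s(i)}$ be the matrix of state $i$. For $n\geq1$, define an irreducible generator $Q_n$ on $\bar E\times\{0,1\}$ by the transitions
\begin{align*}
(i,e)&\to(j,0)&&\text{at rate }\bar Q_{ij}\quad(j\neq i),\\
(i,0)&\to(i,1)&&\text{at rate }ns(i),\\
(i,1)&\to(i,0)&&\text{at rate }n(1-s(i)).
\end{align*}
The state $(i,e)$ carries $A_e$. Let $\chi_n$ be the exponent of this system with 22 states. We claim that $\chi_n(\beta_n)\to\bar\chi(\beta)$ whenever $\beta_n\to\beta>0$, and likewise along subsequences.

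After a change of time, we may run the chain with generator $Q_n$ and divide the matrices by $\beta_n$. The first coordinate is then a chain with generator $\bar Q$, and we use the same path of it for all $n$. Consider one of its sojourns, in state $i$ and of length $t$. During this sojourn the second coordinate can be written $\xi(nu)$, $0\leq u\leq t$, where $\xi$ is a two-state chain with invariant law $(1-s(i),s(i))$. By the ergodic theorem, almost surely,
\[
U_n(u)=\int_0^u\big(A_{\xi(nv)}-A_{s(i)}\big)dv\longrightarrow0\quad\text{uniformly on }[0,t].
\]
The flow $\Psi_n$ over the sojourn satisfies
\[
\Psi_n(t)-e^{tA_{s(i)}/\beta_n}=\frac1{\beta_n}\int_0^te^{(t-u)A_{s(i)}/\beta_n}\,U_n'(u)\,\Psi_n(u)\,du .
\]
Since $\Psi_n$ and $\Psi_n'$ are bounded on $[0,t]$ uniformly in $n$, an integration by parts shows that the right-hand side tends to $0$.

Now cut the path at the entrances of the first coordinate into $o$. At these times the chain is in $(o,0)$, so the cycles are independent and identically distributed, and \eqref{eq:cycle} applies. By the above, the flow $M^{(n)}$ over a cycle converges almost surely to the flow over a cycle of the star system at speed $\beta$. The variables $\log^+\|(M^{(n)})^{\pm1}\|$ are bounded by a constant times the length of the cycle, which is integrable and does not depend on $n$. As $C_2$ has no real eigenvector, (F2) proves the claim.

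If no $Q_n$ had the required property, there would be $\beta_n\in\Lambda$ with $\chi_n(\beta_n)\sin(\pi\beta_n)\leq0$ for every $n$. Along a convergent subsequence, the claim would contradict \eqref{eq:sign}.
\end{proof}

\begin{xpl}
Take the first spiral of \cite{lag} and its transpose:
\[
A_0=\begin{pmatrix}-a&b\\-1/b&-a\end{pmatrix}
\quad\text{and}\quad
A_1=\begin{pmatrix}-a&-1/b\\b&-a\end{pmatrix},
\qquad b>1,\quad 0<a<\frac12\Big(b-\frac1b\Big).
\]
Their eigenvalues are $-a\pm i$, and $A_{1/2}$ has the positive eigenvalue $-a+(b-1/b)/2$. For the symmetric two-state chain, $\chi$ is increasing in $\beta$ \cite[Lemma 3.3]{blmz}, so there is a single blow up area. By Theorem \ref{th:two}, the number of areas that the same two matrices can produce with 22 states is unbounded.
\end{xpl}

\section{A look at the set of stable systems}

Counting connected components is a classical way to rule out algebraic stability criteria. Kozyakin \cite{koz} used it for deterministic switching in discrete time.

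\begin{proof}[Proof of Corollary \ref{co:tame}]
In an o-minimal expansion of the real field, the members of a definable family of subsets of $\dR$ have a uniformly bounded number of connected components \cite[Chapter 3]{vdd}. If $\mathcal S$ were definable, this would apply to the sets
\[
\{\beta>0:(\beta Q,A(1),\dots,A(5))\in\mathcal S\},
\]
indexed by $(Q,A(1),\dots,A(5))$. By Theorem \ref{th:five}, for every $k$ one of these sets contains $2,4,\dots,2k$ and none of $1,3,\dots,2k-1$. This is a contradiction.

The last assertion follows because the real field with $\exp$ and the restricted analytic functions is o-minimal \cite{vdm}, and $\log$ and $\arctan$ are definable in it.
\end{proof}

\begin{rem}
Let $\beta_1,\dots,\beta_m>0$ be linearly independent over the rationals, and choose for each of them either stability or blow up. By Kronecker's theorem, there is $t>0$ such that the numbers $-\cos(\pi t\beta_j)$ have the chosen signs. Apply Theorem \ref{th:five} with $\Lambda=\{t\beta_1,\dots,t\beta_m\}$ and $\varepsilon$ small, and replace $Q$ by $tQ$. We obtain a five-state system with the chosen behaviour at every $\beta_j$.
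\end{rem}

\begin{rem}
Our systems depend on the required number of areas, and we do not construct a single system with infinitely many. The peaks of the limiting profiles decrease exponentially, so the later areas correspond to a very slow blow up. We do not claim that 5 and 22 are the smallest possible numbers of states. Finally, the two spirals of \cite{lag} turn in the same direction and all their convex combinations are Hurwitz, so Theorem \ref{th:two} does not cover that particular pair.
\end{rem}

\begin{thebibliography}{99}

\bibitem{bbm} M. Balde, U. Boscain and P. Mason. A note on stability conditions for planar switched systems. \emph{Internat. J. Control}, 82:1882--1888, 2009.

\bibitem{blmz} M. Bena\"im, S. Le Borgne, F. Malrieu and P.-A. Zitt. On the stability of planar randomly switched systems. \emph{Ann. Appl. Probab.}, 24:292--311, 2014. Numbering as in arXiv:1204.1921.

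\bibitem{chx} D. Cappelletti, A. Howells and C. Xu. Stability of randomly switching stochastic reaction networks with asymptotically linear transition rates. arXiv:2507.09421, 2025.

\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{vdm} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.}, 85:19--56, 1994.

\bibitem{fk} H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. \emph{Israel J. Math.}, 46:12--32, 1983.

\bibitem{koz} V. S. Kozyakin. Algebraic unsolvability of problem of absolute stability of desynchronized systems. \emph{Autom. Remote Control}, 51:754--759, 1990.

\bibitem{lag} G. Lagasquie. A note on simple randomly switched linear systems. arXiv:1612.01861, 2016.

\bibitem{lmr} S. D. Lawley, J. C. Mattingly and M. C. Reed. Sensitivity to switching rates in stochastically switched ODEs. \emph{Commun. Math. Sci.}, 12:1343--1352, 2014. Numbering as in arXiv:1310.2525.

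\bibitem{lr} R. Lima and M. Rahibe. Exact Lyapunov exponent for infinite products of random matrices. \emph{J. Phys. A}, 27:3427--3437, 1994.

\bibitem{mss} P. Monmarch\'e, S. J. Schreiber and \'E. Strickler. Impacts of tempo and mode of environmental fluctuations on population growth: slow- and fast-limit approximations of Lyapunov exponents for periodic and random environments. arXiv:2408.11179, 2024.

\end{thebibliography}

\end{document}
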